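\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{The Sharp Order of the $s$-Energy in Distributed Vote Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the voting diffusion model, $m$ agents meet in pairs, in an arbitrary order, and average their scores for some of the candidates. Touri, Farnoud, Nedi\'c and Milenkovic showed that the scores converge. We prove a sharp quantitative form of their theorem. For fixed $0<s<1$ and initial scores in $[0,1]$, the worst-case sum of the $s$th powers of the differences averaged on one candidate is of order $m^{-s/(2^s-1)}(2^s-1)^{-m}$, with constants depending only on $s$. Earlier upper bounds are exponentially larger. We also find the sharp order for partial averaging with any fixed weight. For exact averaging and fixed $m\ge3$, we determine which concave nondecreasing functions of the differences are always summable, and we find the exact asymptotics, as $\epsilon\to0$, of the worst-case number of differences larger than $\epsilon$.
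\end{abstract}

\section{Introduction}
Opinions on candidates, products and services often spread through private conversations whose order and subjects nobody controls. Touri, Farnoud, Nedi\'c and Milenkovic~\cite{TFNM} described this situation by the voting diffusion model, which contains the gossip algorithm~\cite{Boyd} and top-$k$ selective gossiping~\cite{UR}. Their main theorem says that the opinions converge, however the pairs and the subjects are chosen. Convergence is also known for wider classes of averaging dynamics~\cite{Lorenz,HT}. For randomly chosen pairs there are sharp convergence rates~\cite{CDSZ,EPP}. An arbitrary schedule can stall for as long as it likes, so there one measures the total disagreement that the agents meet on their way to the limit.

The standard measure is Chazelle's $s$-energy~\cite{Ch11}, which in this model is the sum of the $s$th powers of the differences that get averaged. Its finiteness also follows from a theorem of G\"unt\"urk and Thao on products of projections~\cite{GT}. The best upper bound that we know of is Chazelle's $2(2/(\mu s))^{m-1}$, for $m>2$ agents and weights at least $\mu$~\cite{Ch18}. It covers much more general systems than ours. A recursive schedule from~\cite{Ch11,Ch18} matches it up to a factor exponential in $m$ when $\mu\le1/3$ and $s$ is small. The later bounds of Chazelle and Karntikoon~\cite{CK} gain when each communication graph has few components, whereas a single pair leaves $m-1$ components.

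We determine the worst-case $s$-energy of voting diffusion up to a factor independent of $m$, for each fixed $s\in(0,1)$ and $\mu\in(0,1/2]$. For example, for exact averaging and $s=1/2$, the bound $2\cdot8^{m-1}$ is replaced by the true order $(1+\sqrt2)^m\,m^{-(1+\sqrt2)/2}$. Two ingredients are due to Chazelle: the schedule used for our lower bounds, and the idea of a potential with one geometrically weighted term for each pair of ranks. The new ingredients are a telescoping argument that gives the exact exponential rate, and a correction to the potential that uses conservation of the average and gives the exact polynomial factor.

Section~\ref{sec:model} recalls the model and describes a single exchange. Section~\ref{sec:conv} proves the main theorem and then treats concave functions other than powers. Section~\ref{sec:impl} considers gossip and top-$k$ selective gossiping, and Section~\ref{sec:concl} concludes.

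\textbf{Notation}: We write $[n]=\{1,\dots,n\}$ and $v_+=\max(v,0)$, and we set $0^0=1$. The range of a vector is its largest entry minus its smallest entry.

\section{Dynamic System Viewpoint}\label{sec:model}
This section defines the dynamics and the quantity that we estimate.

\subsection{Voting Diffusion Model}
There are $m\ge2$ agents and $n$ candidates, and $X_{ij}(t)\in\mathbb R$ is the score that agent $i$ gives to candidate $j$ at time $t\ge0$. Fix a weight $\mu\in(0,1/2]$. At time $t$, a \emph{communicating pair} $\{i_1(t),i_2(t)\}$ discusses a set of \emph{subjects} $S(t)\subseteq[n]$. For each candidate in $S(t)$, the two scores $a\le b$ of this pair are replaced by
\[
a'=a+\mu g,\qquad b'=b-\mu g,\qquad\text{where } g=b-a .
\]
We call this an \emph{exchange} with \emph{gap} $g$. No other score changes. The model of~\cite{TFNM} is the case $\mu=1/2$ of exact averaging; smaller weights appear in~\cite{Deffuant}. The pair and subject processes are arbitrary. All our estimates hold at every sample point.

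Fix a candidate. Let $x(t)\in\mathbb R^m$ be its column of $X(t)$, and let $g(t)$ be its gap at time $t$, with $g(t)=0$ if it is not discussed. This column is determined by $x(0)$ and by the \emph{schedule}, that is, the sequence of pairs that discuss the candidate. For $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$, let
\[
\E_m(f)=\sup\sum_{t\ge0}f(g(t)),
\]
where the supremum is over $x(0)\in[0,1]^m$ and all schedules. For $f(v)=v^s$ we write $\E_m(s)$. This is the worst-case \emph{$s$-energy}.

\subsection{One Exchange in Sorted Order}\label{sub:sorted}
Let $x_1\le\dots\le x_m$ be the scores before an exchange between $a=x_p$ and $b=x_q>a$, and let $y_1\le\dots\le y_m$ be the scores after it. Let $c$ be the largest index with $x_c<a'$, and $c'$ the smallest index with $x_{c'}>b'$. Then $p\le c<c'\le q$, and
\[
y_l=x_{l+1}\ \ (p\le l<c),\qquad y_c=a',\qquad y_{c'}=b',\qquad y_l=x_{l-1}\ \ (c'<l\le q),
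\]
while $y_l=x_l$ for all other $l$. Put $e_l=|y_l-x_l|$. All telescoping sums over ranks below use the following fact:
\begin{equation}\label{eq:tile}
\text{the intervals } [x_l,y_l],\ p\le l\le c,\text{ tile }[a,a'];\qquad
\text{the intervals } [y_l,x_l],\ c'\le l\le q,\text{ tile }[b',b].
\end{equation}
A \emph{window} $[i,j]$, with $i<j$, is a set of consecutive ranks. It is \emph{left} if $j\le c$, \emph{right} if $i\ge c'$, and \emph{mixed} otherwise. We also note that
\begin{equation}\label{eq:match}
\text{for } p\le i<j<c,\text{ the window $[i,j]$ of $y$ holds the same scores as the window $[i+1,j+1]$ of $x$.}
\end{equation}
Negating all scores interchanges left and right. We refer to this as the mirror symmetry.

\section{Convergence Analysis}\label{sec:conv}
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\mu\in(0,1/2]$ and $s\in(0,1)$, and let
\[
A=\frac{\mu^s}{1-(1-\mu)^s},\qquad \beta=\frac{s\mu(1-\mu)^{s-1}}{1-(1-\mu)^s}.
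\]
There are constants $C_1,C_2>0$, depending only on $s$ and $\mu$, such that for all $m\ge2$,
\[
C_1\,A^m m^{-\beta}\le \E_m(s)\le C_2\,A^m m^{-\beta}.
\]
For $\mu=1/2$ we have $A=1/(2^s-1)$ and $\beta=s/(2^s-1)$.
\end{theorem}

By scaling, a column of initial range $R$ satisfies $\sum_t g(t)\le R^{1-s}\sum_t g(t)^s\le R\,\E_m(s)$. So $X(t)$ converges, and two agents who discuss a candidate infinitely often agree on it in the limit. This recovers Theorems~1 and~3 of~\cite{TFNM}.

The lower bound comes from Chazelle's recursive schedule~\cite[Section~5]{Ch18}, which we state in the form needed later. Let $V(x)$ be the supremum of $\sum_t f(g(t))$ over finite schedules started from $x$. Let $V_k(v)=V(0,\dots,0,v)$ for $k\ge2$ agents, let $V_1=0$, and put
\[
\theta_k=1-\mu-\frac{\mu}{k-1}.
\]

\begin{lemma}\label{lem:lower}
If $f\ge0$ is lower semicontinuous and $f(0)=0$, then for $k\ge2$ and $v\ge0$,
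\[
V_k(v)\ge\sum_{l\ge0}\bigl[f(\theta_k^l v)+V_{k-1}(\mu\theta_k^l v)\bigr].
\]
\end{lemma}
\begin{proof}
The function $V$ is translation invariant. It is lower semicontinuous, being a supremum of such functions. One exchange, worth $f(v)$, leads to $(0,\dots,0,\mu v,(1-\mu)v)$. Run any finite schedule on the first $k-1$ agents, and then repeatedly let the highest and the lowest of them meet. An exchange lowers the sum of the squared scores by $2\mu(1-\mu)g^2$, so these $k-1$ scores tend to their mean $\mu v/(k-1)$. Lower semicontinuity gives $V_k(v)\ge f(v)+V_{k-1}(\mu v)+V_k(\theta_kv)$, and we iterate.
\end{proof}

For the upper bound we construct a potential. Let $B$ be a large constant, depending only on $s$ and $\mu$. For $k\ge2$ and real numbers $\alpha\le\omega$ and $\sigma$, define
\[
N_k(\alpha,\omega,\sigma)=\omega-\alpha+\frac{P+Q}{k+B},\qquad
P=\bigl(2\omega+(k-2)\alpha-\sigma\bigr)_+,\quad Q=\bigl(\sigma-2\alpha-(k-2)\omega\bigr)_+ .
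\]
For sorted $x$, let $N_x[i,j]=N_{j-i+1}(x_i,x_j,x_i+\dots+x_j)$. This is the range of the window plus a small bonus, which is largest when its top agent or its bottom agent stands alone against all the others. Two properties follow directly from the definition.
\begin{itemize}
\item[(N1)] $N_k$ is nondecreasing in $\omega$, nonincreasing in $\alpha$, and $\frac1{k+B}$-Lipschitz in $\sigma$.
\item[(N2)] If $k\alpha\le\sigma\le k\omega$, then $P,Q\le2(\omega-\alpha)$. For a window of a sorted vector, $P,Q\le\omega-\alpha$.
\end{itemize}
Let $w_2=1$, $w_3=2A$, and
\begin{equation}\label{eq:w}
\frac{w_{k+1}}{w_k}=A\Bigl(1-\frac{\beta}{k+B}+\frac1{(k+B)^{3/2}}\Bigr)\quad(k\ge3),
\qquad \Phi(x)=\sum_{i<j}w_{j-i+1}\,N_x[i,j]^s .
\end{equation}

\begin{lemma}\label{lem:drop}
If $B$ is large enough in terms of $s$ and $\mu$, then for every $m$ and every exchange,
\[
\Phi(x)-\Phi(y)\ge\tfrac12\bigl(1-(1-\mu)^s\bigr)g^s .
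\]
\end{lemma}
\begin{proof}
By homogeneity we may take $g=1$. The letter $C$ denotes constants that depend only on $s$ and $\mu$, and in particular not on $B$. Since $s<1$, we have $A>1$. For large $B$, we have $w_{k+1}\le2Aw_k$, and in each of the sequences $w_k$ and $w_k/(k+B)$ the ratio of consecutive terms is at least $A(1-C/B)\ge\sqrt A$. For $z\ge0$, put
\[
F(z)=(z+\mu)^s-z^s,\qquad G(z)=(z+1)^s-(z+1-\mu)^s,\qquad G_0=G(0).
\]
Then $F(0)=\mu^s=AG_0$. The functions $F$ and $G$ are the integrals of $su^{s-1}(1+z/u)^{s-1}$ over $u\in[0,\mu]$ and over $u\in[1-\mu,1]$. For $z>0$ the last factor is strictly increasing in $u$, so $F<AG$. Moreover, $(AG-F)/z^s\to1$ as $z\to0$, and $F/G\to1$ as $z\to\infty$. Hence there is $\eta\in(0,1-A^{-1/2}]$, depending only on $s$ and $\mu$, such that
\begin{equation}\label{eq:eta}
F(z)\le AG(z)-\eta z^s\quad(0\le z\le1),\qquad F(z)\le(A-\eta)G(z)\quad(z\ge1).
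\end{equation}
Note that $w_k\le(1-\eta)w_{k+1}$.

We divide the change of $\Phi$ among \emph{rows} $i\le c$ and their mirror images, the \emph{columns} $j\ge c'$. Within row $i$ we use the notation
\begin{gather*}
o=\min(a,x_i),\qquad z=a-o,\qquad \delta=x_c-o,\qquad \Delta_j=\bigl|(x_j-o)^s-(y_j-o)^s\bigr|,\\
W_j=w_{j-i+1},\qquad K_j=j-i+1+B,\qquad \lambda_j=(B+2)/K_j,\qquad
M_j(\omega)=N_{j-i+1}(x_i,\omega,y_i+\dots+y_j).
\end{gather*}
We write $P_j(\omega)$ and $Q_j(\omega)$ for the terms $P$ and $Q$ in $M_j(\omega)$, and we abbreviate $F=F(z)$ and $G=G(z)$. By~\eqref{eq:tile}, $\sum_{j=p}^c\Delta_j=F$ and $\sum_{j=c+1}^q\Delta_j=G$.

\medskip\noindent\emph{Step 1: Division into rows and columns.}
Let $[i,j]$ be mixed, and put $\nu(u,v)=N_{j-i+1}(y_i-u,\,y_j+v,\,y_i+\dots+y_j)$ for $u,v\ge0$. In each of $P$ and $Q$, the variables $u$ and $v$ enter a convex function with coefficients of weakly opposite signs. Therefore $\nu(u,v)+\nu(0,0)\le\nu(u,0)+\nu(0,v)$. Since $\nu$ is nondecreasing in both variables, concavity gives the same inequality for $\nu^s$. Thus
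\[
\nu(e_i,e_j)^s-N_y[i,j]^s\ge\bigl[\nu(e_i,e_j)^s-\nu(e_i,0)^s\bigr]+\bigl[\nu(e_i,e_j)^s-\nu(0,e_j)^s\bigr].
\]
Both brackets are nonnegative. If $i\le c$, we credit the first to row $i$; it equals
\[
\gamma_j=M_j(x_j)^s-M_j(y_j)^s .
\]
If $j\ge c'$, we credit the second to column $j$.

The numbers $\nu(e_i,e_j)$ and $N_x[i,j]$ differ only through $\sigma$. The sum of the window in $y$ minus its sum in $x$ is $r_j-r_i'$, where $r_j=\sum_{l>j}e_l$ and $r'_i=\sum_{l<i}e_l$ both lie in $[0,\mu]$. Suppose that $r_j>r_i'$. Then $i\le c$, $j<q$, $r_i'=x_i-o$, and $r_j-r'_i\le a'-x_i\le R$, where $R=x_j-x_i$. By (N1),
\[
\nu(e_i,e_j)^s-N_x[i,j]^s\le\frac{R^s}{K_j}\cdot\frac{r_j-r_i'}{R}
\le\frac{(R+r'_i)^s}{K_j}\cdot\frac{r_j}{R+r_i'}\le\frac{(z+\mu)^{s-1}r_j}{K_j},
\]
because $R+r'_i=x_j-o\ge z+\mu$. We charge this error to row $i$. If $r_j<r'_i$, we charge the mirror error to column $j$. So row $i$ receives at least
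\[
\gain_i=\sum_{j=c+1}^qW_j\Bigl(\gamma_j-\frac{(z+\mu)^{s-1}r_j}{K_j}\Bigr).
\]

Now consider the left windows. Those with $j<p$ do not change. Among those with $i\ge p$, cancel equal terms using~\eqref{eq:match}. In $y$, only the windows $[i,c]$ remain. In $x$, if $p<c$, the window $[p,c]$ is still unused, and its term is at least $w_{c-p+1}(x_c-a)^s\ge\eta\sum_{i=p}^{c-1}w_{c-i+1}(x_c-a)^s$. Accordingly, define
\[
\cost_i=\begin{cases}
\sum_{j=p}^cW_j\bigl(N_y[i,j]^s-N_x[i,j]^s\bigr),& i<p,\\
W_c\bigl(N_y[i,c]^s-\eta\delta^s\bigr),& p\le i<c,\\
0,& i=c.
\end{cases}
\]
Then $\Phi(x)-\Phi(y)$ is at least $\sum_{i\le c}(\gain_i-\cost_i)$ plus the mirror sum over columns. It suffices to prove that $\gain_c\ge G_0/2$, and that $\gain_i\ge\cost_i$ for $i<c$.

\medskip\noindent\emph{Step 2: A bound on the gain.}
For $c<j\le q$, put
\[
\ell_j=\frac{Q_j(y_j)-Q_j(x_j)}{K_j}\in[0,(1-\lambda_j)e_j],\qquad
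\Gamma_j=\Bigl(1-\frac{\ell_j}{e_j}\Bigr)\Delta_j\ge\lambda_j\Delta_j,
\]
with $\Gamma_j=0$ if $e_j=0$. We have $M_j(x_j)-M_j(y_j)\ge e_j-\ell_j$, and $M_j(y_j)\le(1+4/B)(y_j-o)$ by (N2). By concavity,
\begin{equation}\label{eq:gamma}
\gamma_j\ge(1+4/B)^{s-1}\int_0^{e_j-\ell_j}s(y_j-o+u)^{s-1}\,du\ge(1-4/B)\,\Gamma_j .
\end{equation}
If $e_j>0$, then $[y_j-o,x_j-o]\subseteq[(z+1)/2,z+1]$. Hence
\begin{equation}\label{eq:Delta}
s(z+1)^{s-1}e_j\le\Delta_j\le2s(z+1)^{s-1}e_j\qquad(c<j\le q).
\end{equation}
Since $W_j/K_j$ grows geometrically, the errors in $\gain_i$ add up to
\[
(z+\mu)^{s-1}\sum_{l=c+2}^qe_l\sum_{j=c+1}^{l-1}\frac{W_j}{K_j}
\le C\sum_{l=c+2}^q\frac{W_l\Delta_l}{K_l}\le\frac CB\sum_{l=c+2}^qW_l\Gamma_l .
\]
Together with~\eqref{eq:gamma}, this gives
\begin{equation}\label{eq:gain}
\gain_i\ge W_{c+1}\gamma_{c+1}+\Bigl(1-\frac CB\Bigr)\sum_{j=c+2}^qW_j\Gamma_j
\ge\Bigl(1-\frac CB\Bigr)\sum_{j=c+1}^qW_j\Gamma_j .
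\end{equation}
In row $c$ we have $z=0$ and $W_j\lambda_j\ge W_{c+1}\lambda_{c+1}=1$. So $\gain_c\ge G_0/2$ for large $B$.

From now on let $i<c$, and put $k=c-i+1$, $K=K_c$ and $Q^*=Q_c(y_c)$. Each $Q_j$ is nonincreasing, and $Q_j(y_{j+1})=Q_{j+1}(y_{j+1})$. Hence $Q_j(y_j)$ is nonincreasing in $j>i$. Since also $x_j\le y_{j+1}$ for $c<j<q$, we obtain
\begin{equation}\label{eq:Q}
Q_j(y_j)\ge Q^*\quad(i<j\le c),\qquad \sum_{j=c+1}^qK_j\ell_j\le Q^* .
\end{equation}

\medskip\noindent\emph{Step 3: Rows with $z\ge1$.}
Here $i<p$ and $o=x_i=y_i$. Let $\tau_j=\lambda_j$ for all $j$ if $Q^*>0$, and let $\tau_j=1$ for all $j$ if $Q^*=0$. In both cases $W_j\tau_j$ is increasing, and $\Gamma_j\ge\tau_j\Delta_j$ for $j>c$ by~\eqref{eq:Q}. So~\eqref{eq:gain} gives
\[
\gain_i\ge(1-C/B)\,W_{c+1}\tau_{c+1}G\ge(A-C/B)\,W_c\tau_cG .
\]
Let $p\le j\le c$. If $Q^*>0$, then~\eqref{eq:Q} shows that $Q_j$ is positive on $[x_j,y_j]$, where it has slope $-(1-\lambda_j)K_j$. In both cases, therefore, $M_j(y_j)-M_j(x_j)\le(\tau_j+2/K_j)e_j$. The sum of the window changes by at most $\mu$, so (N1) gives
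\[
N_y[i,j]-N_x[i,j]\le\tau_je_j+3\mu/K_j .
\]
We have $N_y[i,j]\ge y_j-o$ and $N_x[i,j]\ge z$. Passing through the value $N_y[i,j]-\tau_je_j$ and using concavity, we get
\[
N_y[i,j]^s-N_x[i,j]^s\le\tau_j\Delta_j+3\mu z^{s-1}/K_j .
\]
Now $z^{s-1}\le CG$, and $\sum_{j=p}^cW_j/K_j\le CW_c/K\le CW_c\tau_c/B$. By~\eqref{eq:eta},
\[
\cost_i\le W_c\tau_c(F+CG/B)\le(A-\eta+C/B)\,W_c\tau_cG .
\]
This is at most $\gain_i$ for large $B$.

\medskip\noindent\emph{Step 4: Rows with $z<1$.}
Here we need the terms of order $1/K$ exactly. Note that $z\le\delta<z+\mu<3/2$, so $z\le\delta\le2\delta^s$. We have
\[
Q^*=\Bigl(2(y_c-x_i)-\sum_{l=i}^{c-1}(y_c-y_l)\Bigr)_+,
\]
where $y_c-x_i\le z+\mu$ and each $y_c-y_l\ge z+\mu-\delta$. Hence
\begin{equation}\label{eq:Qstar}
Q^*\le3,\qquad\text{and}\qquad Q^*\le2\delta\ \text{ if }k\ge3 .
\end{equation}

We first bound the cost. By (N2), $N_y[i,c]\le(z+\mu)(1+1/K)+Q^*/K$, so
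\[
N_y[i,c]^s\le(z+\mu)^s+s\mu^s/K+C(\delta^s+Q^*)/K .
\]
Suppose that $i<p$. For $p\le j<c$, (N2) and $y_j-o\le\delta$ give $N_y[i,j]^s\le(y_j-o)^s+2\delta^s/B$. For $p\le j\le c$ we have $N_x[i,j]\ge x_j-o$. Since $\sum_{j=p}^{c-1}\Delta_j=\delta^s-z^s$, inequality~\eqref{eq:eta} gives
\[
\sum_{j=p}^cW_j\Delta_j\le W_c\bigl(F-\eta(\delta^s-z^s)\bigr)\le W_c(AG-\eta\delta^s).
\]
Combining these estimates, we obtain
\begin{equation}\label{eq:cost}
\frac{\cost_i}{W_c}\le AG+\frac{sAG_0}{K}-\Bigl(\eta-\frac CB\Bigr)\delta^s+\frac{CQ^*}{K}.
\end{equation}
If $p\le i<c$, then $z=0$ and $(z+\mu)^s=AG$, so~\eqref{eq:cost} follows directly from the definition of $\cost_i$.

Next, put $r=r_{c+1}=\mu-e_{c+1}$. We claim that
\begin{equation}\label{eq:pivot}
\gamma_{c+1}\ge\Delta_{c+1}+\frac{(\beta+s)G_0}{K}-C\Bigl(\frac{r+Q^*}{K}+B^{s-1}\delta^s+\frac1{K^2}\Bigr).
\end{equation}
If $c'>c+1$, then $\gamma_{c+1}=\Delta_{c+1}=0$ and $r=\mu$, so the claim holds. Otherwise $y_{c+1}=b'$ and $x_{c+1}=b'+e_{c+1}$, and
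\[
P_{c+1}(b'+v)=(1-2\mu-u+2v)_+,\qquad\text{where } u=\sum_{l=i}^{c-1}(y_l-x_i)\in[0,k\delta].
\]
Let $\xi=\min(k\delta,1)$. Since $2e_{c+1}\le1$ and $Q_{c+1}(b')\le Q^*$, we get
\[
M_{c+1}(b')\le z+1-\mu+\frac{1-2\mu+Q^*}{K+1},\qquad
M_{c+1}(x_{c+1})-M_{c+1}(b')\ge e_{c+1}+\frac{2e_{c+1}-\xi-Q^*}{K+1}.
\]
In $\gamma_{c+1}$, first raise the base point $M_{c+1}(b')$ to its upper bound, keeping the increment fixed, and then lower the increment to its lower bound. This gives
\[
\gamma_{c+1}\ge\Bigl(z+1-r+\frac{1-2r-\xi}{K+1}\Bigr)^s-\Bigl(z+1-\mu+\frac{1-2\mu+Q^*}{K+1}\Bigr)^s .
\]
Expand the two powers about $z+1-r$ and $z+1-\mu$, which lie in $[1/2,2]$. The result is at least
\[
\Delta_{c+1}+\frac sK\bigl(1-(1-2\mu)(1-\mu)^{s-1}\bigr)-C\Bigl(\frac{z+r+\xi+Q^*}{K}+\frac1{K^2}\Bigr).
\]
The middle term equals $(\beta+s)G_0/K$. Also $z/K\le2\delta^s/B$ and $\xi/K\le\min(\delta,1/B)\le B^{s-1}\delta^s$. This proves~\eqref{eq:pivot}.

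For large $B$ and $j\ge c+2$, we have $(1-C/B)W_j\ge(1+\eta)W_{c+1}$. By~\eqref{eq:Delta} and~\eqref{eq:Q},
\[
(1+\eta)\sum_{j=c+2}^q\Gamma_j\ge G-\Delta_{c+1}+\frac{\eta sr}{2}-\frac{CQ^*}{K}.
\]
Insert this and~\eqref{eq:pivot} into~\eqref{eq:gain}. For large $B$ the term $\eta sr/2$ absorbs $Cr/K$, and so
\begin{equation}\label{eq:gain2}
\frac{\gain_i}{W_{c+1}}\ge G+\frac{(\beta+s)G_0}{K}-C\Bigl(\frac{Q^*}{K}+B^{s-1}\delta^s+\frac1{K^2}\Bigr).
\end{equation}

Finally, compare~\eqref{eq:cost} with~\eqref{eq:gain2}, using~\eqref{eq:Qstar} and $s\mu/2\le G\le G_0$. If $k=2$, then $W_{c+1}=2AW_c$, and $(\gain_i-\cost_i)/W_c\ge AG-CB^{s-1}$. If $k\ge3$, then~\eqref{eq:w} gives
\[
\frac{\gain_i-\cost_i}{W_c}\ge\frac{A\beta(G_0-G)}{K}+\Bigl(\frac{AG}{K^{3/2}}-\frac{C}{K^2}\Bigr)+(\eta-CB^{s-1})\delta^s .
\]
Since $K\ge B$, both lower bounds are nonnegative for large $B$.
\end{proof}

The two lemmas now give the main result.

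\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $B$ as in Lemma~\ref{lem:drop}. By~\eqref{eq:w}, $w_m=O(A^mm^{-\beta})$. For sorted $x\in[0,1]^m$, every $N_x[i,j]$ is at most $2$. The geometric growth of the weights then gives $\Phi(x)\le2\sum_{k=2}^m(m-k+1)w_k=O(w_m)$. Summing Lemma~\ref{lem:drop} over time, and using $\Phi\ge0$, proves the upper bound.

For $f(v)=v^s$ we have $V_k(v)=v^sV_k(1)$ and $V_2(1)\ge1$. For $k\ge3$, Lemma~\ref{lem:lower} gives
\[
\frac{V_k(1)}{V_{k-1}(1)}\ge\frac{\mu^s}{1-\theta_k^s}=A\Bigl(1-\frac\beta k+O(k^{-2})\Bigr).
\]
Multiplying these positive factors, we get $\E_m(s)\ge V_m(1)\ge C_1A^mm^{-\beta}$.
\end{proof}

\subsection{Summable Functions of the Gaps}
Every positive power of the gaps is summable. We now locate the point at which summability fails. A \emph{gauge} is a continuous, concave, nondecreasing function $f$ on $[0,\infty)$ with $f(0)=0$. Define functions with values in $[0,\infty]$ by
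\[
f_1(v)=\sum_{l\ge0}f\bigl((1-2\mu)^lv\bigr),\qquad f_{d+1}(v)=\sum_{l\ge0}f_d\bigl(\mu(1-\mu)^lv\bigr).
\]

\begin{theorem}\label{thm:gauge}
For every $\mu\in(0,1/2]$, every $m\ge2$ and every gauge $f$,
\[
\frac{6}{m(m+1)}\,f_{m-1}(1)\le\E_m(f)\le\binom m2f_{m-1}(1).
\]
The series $\sum_tf(g(t))$ converges for all initial scores and all schedules if and only if $f_{m-1}(1)<\infty$. For $\mu=1/2$ and $m\ge3$, this condition is
\[
\sum_{l\ge1}l^{\,m-3}f(2^{-l})<\infty .
\]
\end{theorem}
\begin{proof}
For the two bounds we may assume that $f$ is Lipschitz, by applying monotone convergence to $\min(f(v),Lv)$ as $L\to\infty$. Then every $f_d$ is a Lipschitz gauge, and $f_d(\mu v)=f_{d+1}(v)-f_{d+1}((1-\mu)v)$. We need two facts:
\begin{gather}
f_{d+1}-f_d\text{ is nondecreasing},\label{eq:mono}\\
f_d(z+\mu g)-f_d(z)\le f_{d+1}(z+g)-f_{d+1}(z+g-\mu g)\qquad(z,g\ge0).\label{eq:pay}
\end{gather}
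For $u\le v$ and $0\le\rho\le1$, concavity gives $f_d(\rho v)-f_d(\rho u)\ge\rho(f_d(v)-f_d(u))$. Summing over $\rho=\mu(1-\mu)^l$ proves~\eqref{eq:mono}. With $\phi=f_{d+1}$ and $u=z/\mu$, the left side of~\eqref{eq:pay} equals
\[
\bigl[\phi(u+g)-\phi(u)\bigr]-\bigl[\phi((1-\mu)(u+g))-\phi((1-\mu)u)\bigr].
\]
The second bracket is at least $\phi(u+g-\mu g)-\phi(u)$. So the whole expression is at most $\phi(u+g)-\phi(u+g-\mu g)$, and~\eqref{eq:pay} follows because $u\ge z$.

\emph{Upper bound.} For sorted $x$, let $\Psi(x)=\sum_{i<j}f_{j-i}(x_j-x_i)$. It suffices to show that $\Psi(x)-\Psi(y)\ge f(g)$ in the setting of Section~\ref{sub:sorted}. Put $z_i=(a-x_i)_+$ and $z'_j=(x_j-b)_+$. Use~\eqref{eq:mono} and~\eqref{eq:tile} for $i<p$, and~\eqref{eq:match} for $i\ge p$. They show that the terms of the left windows increase in total by at most
\begin{equation}\label{eq:left}
\sum_{i<c}\bigl[f_{c-i}(z_i+\mu g)-f_{c-i}(z_i)\bigr].
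\end{equation}
By symmetry, the terms of the right windows increase by at most $\sum_{j>c'}[f_{j-c'}(z'_j+\mu g)-f_{j-c'}(z_j')]$. No mixed window grows in range. For the windows with $i\le c$ and $j\ge c'$, move the right ends first. For fixed $i$, by~\eqref{eq:mono}, \eqref{eq:tile} and $b-x_i\le z_i+g$, this releases at least
\[
f_{c-i+1}(b-x_i)-f_{c-i+1}(b'-x_i)\ge f_{c-i+1}(z_i+g)-f_{c-i+1}(z_i+g-\mu g).
\]
For $i<c$ this covers the $i$th term of~\eqref{eq:left}, by~\eqref{eq:pay}. For $i=c$ the right side is $f_1(g)-f_1(g-\mu g)$. Then move the left ends. For fixed $j$ this releases at least $f_{j-c'+1}(y_j-a)-f_{j-c'+1}(y_j-a')$. For $j>c'$ this covers the $j$th term for the right windows, because $y_j-a\le z'_j+g$. For $j=c'$ it equals $f_1(g-\mu g)-f_1(g-2\mu g)$. The surplus is at least $f_1(g)-f_1(g-2\mu g)=f(g)$.

\emph{Lower bound.} For $k\ge3$ we have $\theta_k=(1-\rho)(1-\mu)+\rho(1-\mu)^2$, where $\rho=\frac1{(k-1)(1-\mu)}\le\frac2{k-1}\le1$. By concavity,
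\[
f_{k-1}(v)-f_{k-1}(\theta_kv)\le f_{k-2}(\mu v)+\rho f_{k-2}(\mu(1-\mu)v)\le\frac{k+1}{k-1}f_{k-2}(\mu v).
\]
Telescoping gives $\sum_{l\ge0}f_{k-2}(\mu\theta_k^lv)\ge\frac{k-1}{k+1}f_{k-1}(v)$. By Lemma~\ref{lem:lower}, $V_2\ge f_1$, and then by induction $V_m\ge\frac6{m(m+1)}f_{m-1}$.

\emph{Summability.} By concavity, $f_{m-1}(v)$ is finite either for all $v>0$ or for none. In the first case, the upper bound applied to a rescaled gauge proves convergence. In the second case $V_m(v)=\infty$ for all $v>0$. From a nonconstant $x\in[0,1]^m$, leave one top agent aside and drive the others towards their mean. Lower semicontinuity gives $V(x)=\infty$. Take a finite schedule worth at least $1+f(1)$, and stop it just before its last nonzero gap. It has then collected at least $1$, and the scores are still nonconstant. Repeating this produces a divergent series.

Finally, for $\mu=1/2$ and $m\ge3$ we have $f_{m-1}(1)=\sum_{l\ge1}\binom{l-1}{m-3}f(2^{-l})$.
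\end{proof}

\section{Implications}\label{sec:impl}
We now take $\mu=1/2$ and return to the two main examples of~\cite{TFNM}.

\subsection{Gossip Model}
Let $T_m(\epsilon)$ be the largest possible number of times $t$ with $g(t)>\epsilon$, for initial scores in $[0,1]$ and an arbitrary schedule. For fixed $m$, the bound of~\cite{Ch18} is $O(\log^{m-1}(1/\epsilon))$. We show that the schedule of Lemma~\ref{lem:lower} is asymptotically optimal, including the constant. The proof cuts time into phases on which the variance contracts, a device also used in~\cite{CK}.

\begin{theorem}\label{thm:count}
Let $\mu=1/2$ and fix $m\ge3$. As $\epsilon\to0$,
\[
T_m(\epsilon)=(\kappa_m+o(1))\Bigl(\ln\frac1\epsilon\Bigr)^{m-2},\qquad
\frac1{\kappa_m}=(m-2)!\,\ln2\,\prod_{k=4}^m\ln\frac{2(k-1)}{k-2}.
\]
\end{theorem}
\begin{proof}
Put $L=\ln(1/\epsilon)$, and call an exchange \emph{large} if its gap exceeds $\epsilon$. Implied constants may depend on $m$. We have $\theta_m=\frac{m-2}{2(m-1)}$, and $\kappa_m=\kappa_{m-1}/((m-2)\ln(1/\theta_m))$ for $m\ge4$. Suppose that $\psi$ is nondecreasing, vanishes on $(-\infty,0]$, and satisfies $\psi(u)\sim\kappa_{m-1}u^{m-3}$ as $u\to\infty$. Comparison with an integral gives
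\begin{equation}\label{eq:riemann}
\sum_{l\ge0}\psi\bigl(L\pm\ln2+l\ln\theta\bigr)\sim\kappa_mL^{m-2}\qquad\text{as }L\to\infty,\ \theta\to\theta_m .
\end{equation}
The corresponding one-sided statements hold as well.

Two agents make at most one exchange with a nonzero gap. With three agents, two scores are equal after the first such exchange. From then on, every nonzero gap equals the range, and the exchange halves the range. Hence $T_3(\epsilon)=L/\ln2+O(1)$, and this is attained from $(0,0,1)$. For $m\ge4$, the lower bound follows by induction from~\eqref{eq:riemann} and Lemma~\ref{lem:lower}, with $f$ the indicator of $(\epsilon,\infty)$.

For the upper bound, let $m\ge4$ and assume the result for fewer agents. At the start of a phase, let $R>0$ be the range, and split the agents into two groups at a widest interval between consecutive scores. The phase ends with the first exchange between the groups, if there is one. That exchange has gap at least $R/m$. The sum of squared deviations from the mean starts between $R^2/2$ and $mR^2$, so a completed phase multiplies it by at most $1-1/(2m^3)$. Therefore, in any society of at most $m$ agents, only $O(1+u)$ phases begin while the range stays within a factor $e^u$ of its initial value. In particular, only $O(L)$ phases contain large exchanges.

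A phase in which both groups have at most $m-2$ agents contains $O(L^{m-4})$ large exchanges. Every other phase has a group of $m-1$ agents. Call it \emph{deep} if the range of that group is at most $R/L$ at some time before the groups meet. If it is not deep, the group passes through $O(\ln L)$ phases of its own, each with $O(L^{m-4})$ large exchanges. So all phases that are not deep, together with all closing exchanges, contribute $O(L^{m-3}\ln L)$.

Let $D$ be the largest distance of a score from the overall mean. It never increases, and the range is at most $2D$. If $m-1$ scores are equal, an exchange with the remaining agent multiplies $D$ by $(\frac12-\frac1m)/(1-\frac1m)=\theta_m$, since $m\ge4$. Just before a deep phase ends, replacing the scores of the large group by their mean would move each score by at most $R/L$. It would preserve the overall mean and would not increase $D$. Exchanges are nonexpansive in the maximum norm, so a completed deep phase multiplies $D$ by at most $\theta=\theta_m+2/L$.

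Hence deep phase number $l=0,1,\dots$ starts with range at most $2\theta^l$. Apart from its closing exchange, it contains at most $T_{m-1}(\epsilon/(2\theta^l))$ large exchanges. Applying~\eqref{eq:riemann} with $\psi(u)=T_{m-1}(e^{-u})$ completes the proof.
\end{proof}

\subsection{Top-$k$ Selective Gossiping}
In this model, a pair discusses the candidates that at least one of its members ranks among the top $k$. All our upper bounds apply to each candidate. If the pair process is arbitrary, the lower bounds apply as well. Indeed, give $k$ candidates the same column in $[0,1]^m$, and give every other candidate the constant score $-1$. The first $k$ candidates are then discussed at every meeting.

For arbitrary pairs, one cannot add consensus to these conclusions. Let $k=1$, $m=5$ and $n=2$, with initial columns
\[
(-2,-2,4,-9,-9)\qquad\text{and}\qquad(-9,-9,2,-1,-1).
\]
Repeat the pairs $\{2,3\},\{1,2\},\{3,4\},\{4,5\}$ in this order. In the first two meetings both agents strictly prefer the first candidate, and in the last two both strictly prefer the second. One round divides every entry other than $-9$ by $4$, so the pattern persists. The columns tend to $(0,0,0,-9,-9)$ and $(-9,-9,0,0,0)$. The pairs that meet infinitely often form a connected graph, yet the society agrees on neither candidate. Thus Theorem~4 of~\cite{TFNM}, which we have not used, needs an additional hypothesis.

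\section{Conclusion}\label{sec:concl}
We determined the worst-case $s$-energy of voting diffusion up to a constant factor, for each fixed weight $\mu\in(0,1/2]$ and exponent $s\in(0,1)$. We also characterized the gauges that are summable along every trajectory, and we found the asymptotic worst-case number of large exchanges for exact averaging in a society of fixed size. The exact value of $\E_m(s)$ for general $m$ remains open. So does the sharp order for the general averaging systems of~\cite{Ch18}, where many agents move at once and the average need not be conserved.

\end{document}
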